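# Limits of stochastic Koopman analysis with correlated process and observation noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subspace dynamic mode decomposition (DMD) estimates the spectrum of the stochastic Koopman operator from quadruples of noisy snapshots. Its convergence theorem allows the process noise and the observation noise to be correlated, but requires a rank condition. We determine what is possible without that condition, for stationary systems with $n$ observables spanning an invariant subspace and white observation noise carrying at most a fraction $\rho^2$ of the measured variance. Eigenvalues with $|\lambda|\le\rho$ can be invisible. All others are determined by the law of $n+2$ consecutive snapshots, and $n+1$ do not suffice. For a well-conditioned leading eigenvalue of modulus at least $\ell>\rho$, under uniform bounds on the covariances and their sampling errors, the minimax error from $m$ snapshots is $m^{-(1-\theta)/2}$ up to factors polynomial in $n$. Here $\theta$ is the harmonic measure of a circular arc determined by $n/\log m$. The rate $m^{-1/2}$ is therefore lost once $n$ is of order $\log m$, even if the covariance of the observation noise is known.

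## I. Introduction

The eigenvalues of the stochastic Koopman operator [1] give the frequencies and decay rates of a random dynamical system. They are commonly computed by dynamic mode decomposition (DMD) [2, 3]. Observation noise biases this computation, and Dawson *et al.* [4] and Hemati *et al.* [5] developed corrections aimed at deterministic dynamics.

Takeishi, Kawahara, and Yairi [6] treated process noise and observation noise together. Their *subspace DMD* uses four consecutive snapshots at a time and needs no knowledge of the noise covariances. It also allows a cross-covariance $R$ between the two noises, which arises when measurements are fed back into the dynamics. Its convergence is established for a fixed system in which $KG+R$ has full rank, where $K$ is the Koopman matrix and $G$ is the second moment of the observables. A feedback controller can make this matrix vanish.

Similar rank conditions enter the finite-sample theory of system identification [7], and several lower bounds are known when they nearly fail. Tsiamis and Pappas [8] showed that learning the transition matrix of a weakly excited chain can take exponentially many samples. Bakshi *et al.* [9] proved lower bounds for the parameters of nearly uncontrollable or unobservable systems. Sun *et al.* [10] and Li *et al.* [11] showed that poles are hard to estimate when the order is large relative to the number of inputs and outputs. These results do not settle the case in which every coordinate is excited and measured and only one isolated, well-conditioned eigenvalue is wanted.

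In this paper, we settle that case for the model of [6], up to factors polynomial in the number $n$ of observables. We assume stationarity and that observation noise accounts for at most a fraction $\rho^2$ of the variance in every direction. The rank condition is then unnecessary exactly for the eigenvalues outside the disc $|\lambda|\le\rho$. Identifying them takes $n+2$ consecutive snapshots in the worst case, so quadruples suffice only for $n\le2$.

Our main result concerns a well-conditioned leading eigenvalue of modulus at least $\ell>\rho$, under the regularity assumptions of Section III A. Up to polynomial factors in $n$, the minimax error from $m$ snapshots is

$$
\Big(\frac{1-\rho\ell}{\ell-\rho}\Big)^{n}m^{-1/2}\quad(n\text{ fixed},\ m\to\infty),\qquad
m^{-\frac12\left(1-\frac{\log\ell}{\log\rho}\right)}\quad\Big(n\ge\frac{\log m}{2\log(1/\rho)}\Big),
$$

and we find the exponent throughout the range in between. The lower bound holds even among systems that satisfy the rank condition and have known signal and observation-noise covariances. The cross-covariance causes the loss: when $R=0$, error $O(n/\sqrt m)$ is attainable.

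Section II recalls the model and some potential theory. Section III contains the results, and Section IV gives examples. Section V discusses related techniques and limitations, and Section VI concludes.

## II. Background

### A. Noisy observables and subspace DMD

Consider a stationary random dynamical system with $n$ complex observables that span an invariant subspace of its stochastic Koopman operator. Their values $g_t\in\mathbb C^n$ and the measurements $h_t$ satisfy

$$
g_{t+1}=Kg_t+e_t,\qquad h_t=g_t+w_t .
$$

The noises $e_t,w_t$ have mean zero and are uncorrelated with $g_s$ for $s\le t$ and with $w_s$ for $s<t$. Write

$$
G=\mathbb E[g_tg_t^*],\quad P=\mathbb E[e_te_t^*],\quad Q=\mathbb E[w_tw_t^*],\quad R=\mathbb E[e_tw_t^*].
$$

Stationarity gives $G=KGK^*+P$. As in [6], the matrices $H_\tau=\mathbb E[h_{t+\tau}h_t^*]$ are

$$
H_0=G+Q,\qquad H_\tau=K^{\tau-1}D\quad(\tau\ge1),\qquad D=KG+R. \tag{1}
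$$

From $h_0,\dots,h_{m-1}$ we form $\hat H_\tau=(m-\tau)^{-1}\sum_{t=0}^{m-\tau-1}h_{t+\tau}h_t^*$.

Subspace DMD projects two future snapshots onto two past ones and reads $K$ from the left singular vectors of the result. Theorem 1 of [6] gives its convergence when $\operatorname{rank}D=n$.

*Remark 1.* We read that theorem with the singular value decomposition truncated at rank $n$. If the projected data have rank $2n$ and all singular vectors are kept, they form a unitary matrix, and the estimate $U_{q2}U_{q1}^\dagger$ of [6] is zero. Our proofs do not use that theorem.

### B. Green potentials

We use standard facts from [12, 13]. The Green function of the unit disc $\mathbb D$ and the potential of a positive measure $\nu$ are

$$
\Gamma(\zeta,p)=\log\Big|\frac{1-\bar p\zeta}{\zeta-p}\Big|,\qquad U^\nu(\zeta)=\int\Gamma(\zeta,p)\,d\nu(p).
$$

A closed arc $E$ of the circle $|\zeta|=\rho$ carries a unique measure $\nu_E$ with $U^{\nu_E}=1$ on $E$. Its mass $|\nu_E|$ is the *capacity* of $E$. The function $U^{\nu_E}\le1$ is the harmonic measure of $E$ in $\mathbb D\setminus E$. As the arc grows from a point to the whole circle, its capacity increases continuously from $0$ to $\kappa_*=1/\log(1/\rho)$.

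For $\kappa>0$, let $E$ be the arc with midpoint $\rho$ and capacity $\min(\kappa,\kappa_*)$. For $\rho<\ell<1$, define

$$
\theta(\kappa)=U^{\nu_E}(\ell)\in(0,1).
$$

The arc shrinks to the point $\rho$ as $\kappa\to0$ and is the whole circle for $\kappa\ge\kappa_*$. Hence

$$
\lim_{\kappa\to0}\frac{\theta(\kappa)}{\kappa}=\log\frac{1-\rho\ell}{\ell-\rho},\qquad
\theta(\kappa)=\theta_*:=\frac{\log\ell}{\log\rho}\quad(\kappa\ge\kappa_*). \tag{2}
$$

## III. Stochastic Koopman analysis without the rank condition

Fix $\rho,\ell\in(0,1)$ and put $\sigma=\sqrt{1-\rho^2}$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $s_{\min}$ for the smallest singular value. The lemmas are proved in the Appendix.

### A. Assumptions

**Assumption 1.** $G\succ0$ and $Q\preceq\rho^2(G+Q)$.

This is all we need for identifiability. For rates we add two assumptions involving a constant $V$.

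**Assumption 2.** $V^{-1}I\preceq G\preceq VI$, and $\mathbb E\|\hat H_\tau-H_\tau\|_F^2\le Vn^2/m$ whenever $1\le\tau\le m/2$.

**Assumption 3.** $K$ has an eigenvalue $\lambda$ with $|\lambda|\ge\ell$, and $s_{\min}(\zeta-K)\ge|\zeta-\lambda|/V$ for all $|\zeta|\ge\ell$.

Assumption 2 is a quantitative form of ergodicity, and requires neither linearity nor Gaussianity. Assumption 3 says that $\lambda$ is the only eigenvalue of modulus at least $\ell$ and is insensitive to perturbations of $K$. Stationarity implies $|\lambda|\le1$.

Let $\mathcal C_n$ be the class of systems satisfying all three assumptions, and let

$$
\mathcal R(n,m)=\inf_{\hat\lambda}\ \sup_{\mathcal C_n}\ \mathbb E\,\big|\hat\lambda(h_0,\dots,h_{m-1})-\lambda\big| .
$$

Throughout, $V$ is fixed and at least a constant $V_0(\rho,\ell)$. The positive constants $c,C$ depend only on $\rho,\ell,V$ and may change from line to line.

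### B. Statistics under correlated noise

The first lemma bounds the part of $K$ that does not pass through $D$. The second is a converse.

**Lemma 1.** *Under Assumption 1, put $F=\sigma^2G^{-1}$ and $N=K-DF$. Then $NGN^*\preceq\rho^2G$.*

**Lemma 2.** *Let $A,N\in\mathbb C^{n\times n}$ satisfy*

$$
\big\|\,[\,A/\sigma\ \ \ N/\rho\,]\,\big\|\le1. \tag{3}
$$

*Then there is a stationary linear system with circular Gaussian noise for which $K=A+N$, $D=A$, $G=\sigma^2I$, and $Q=\rho^2I$.*

Let $\mathcal S_n$ be the set of rational functions $a$ of degree at most $n$ with $|a(\zeta)|\le1$ for $|\zeta|\ge\rho$. The next lemma inserts such a function into a system as a hidden loop. Its effect on the data is governed by its values on the unit circle, whereas its effect on the eigenvalue is governed by $a(\ell)$.

**Lemma 3.** *Let $\ell>\rho$, and let $a\in\mathcal S_{n-1}$ satisfy $a(\ell)\ge0$. There are two systems in $\mathcal C_n$ of the form in Lemma 2, labelled $0$ and $a$, with the following properties.*

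1. *Both have $\|K\|\le(1+\ell)/2$, and the spectral densities of their measurements lie between $cI$ and $CI$.*
2. *Their leading eigenvalues satisfy $\lambda_0=\ell$ and $|\lambda_a|\ge\ell+c\,a(\ell)$.*
3. *For $|\zeta|\ge1$,*

$$
\Big\|\sum_{\tau\ge1}(H^a_\tau-H^0_\tau)\zeta^{-\tau}\Big\|_F\le C|a(\zeta)|\,|\zeta|^{-2}. \tag{4}
$$

### C. Identifiable eigenvalues

**Theorem 1.**

*(a) Every $K$ with $\|K\|\le\rho$ is the Koopman matrix of a system that satisfies Assumption 1 and whose measurements are independent standard Gaussian vectors. If $\ell\le\rho$, then $\mathcal R(n,m)\ge\rho$ for all $n,m$.*

*(b) Under Assumption 1, the matrices $H_1,\dots,H_{n+1}$ determine the eigenvalues of $K$ in $|\zeta|>\rho$, their multiplicities, and their right eigenspaces.*

*(c) Let $\ell>\rho$ and $2\le W\le n+1$. There are two systems in $\mathcal C_n$ for which $W$ consecutive snapshots have the same law, while the moduli of the leading eigenvalues differ by at least $c(\rho/\ell)^W$.*

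*Proof.* (a) Apply Lemma 2 with $A=0$ and $N=K$. By (1), $H_0=I$ and $H_\tau=0$ for $\tau\ge1$. If $\ell\le\rho$, the two systems with $K=\operatorname{diag}(\pm\rho,0,\dots,0)$ belong to $\mathcal C_n$. They generate the same law, and their leading eigenvalues are $2\rho$ apart.

(b) Let $\mathcal V$ be the span of the columns of $H_1,\dots,H_n$. By (1) and the Cayley–Hamilton theorem, $\mathcal V$ is invariant under $K$. The relations $KH_\tau=H_{\tau+1}$ for $\tau\le n$ determine $K$ on $\mathcal V$.

The range of $K-N=DF$ lies in $\mathcal V$, so $K$ and $N$ induce the same map on $\mathbb C^n/\mathcal V$. By Lemma 1, the eigenvalues of that map have modulus at most $\rho$. Every generalized eigenspace of $K$ for an eigenvalue of larger modulus therefore lies in $\mathcal V$.

(c) Apply Lemma 3 with $a(\zeta)=(\rho/\zeta)^{W-2}$. The series in (4) is $O(|\zeta|^{-W})$ at infinity, so $H^a_\tau=H^0_\tau$ for $1\le\tau<W$. Both processes are circular Gaussian with $H_0=I$, so their windows of length $W$ have the same law. Property 2 gives the separation. ∎

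### D. Lower bound

Lemma 3 leads to the extremal quantity

$$
Z_n(\varepsilon)=\sup\big\{|a(\ell)|:\ a\in\mathcal S_n,\ |a|\le\varepsilon\text{ on }|\zeta|=1\big\},\qquad0<\varepsilon<1 .
$$

Constant functions show that $Z_n(\varepsilon)\ge\varepsilon$. The following is a three-circles theorem with a constraint on the degree.

**Lemma 4.** *Let $\ell>\rho$, $n\ge1$, and $\theta=\theta\big(n/\log(1/\varepsilon)\big)$. Then*

$$
(2n)^{-C}\varepsilon^{1-\theta}\le Z_{n-1}(\varepsilon)\le Z_n(\varepsilon)\le\varepsilon^{1-\theta}.
$$

**Theorem 2.** *Let $\ell>\rho$, $n\ge1$, $m\ge2$, and $\theta=\theta(2n/\log m)$. Then*

$$
\mathcal R(n,m)\ge c\,Z_{n-1}(m^{-1/2})\ge c\,(2n)^{-C}\,m^{-(1-\theta)/2}.
$$

*The bound remains valid on the subclass of linear Gaussian systems with $G=\sigma^2I$, $Q=\rho^2I$, and $\operatorname{rank}D=n$.*

*Proof.* Put $\varepsilon=m^{-1/2}$. Choose $a\in\mathcal S_{n-1}$ with $|a|\le\varepsilon$ on the unit circle and, after multiplying by a phase, $a(\ell)\ge Z_{n-1}(\varepsilon)/2$. Take the two systems of Lemma 3, and let $\Sigma_0,\Sigma_a$ be the covariance matrices of their first $m$ snapshots.

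By property 1, the eigenvalues of these block Toeplitz matrices lie in $[c,C]$. By (4) and Parseval's identity,

$$
\|\Sigma_a-\Sigma_0\|_F^2\le2m\sum_{\tau\ge1}\|H_\tau^a-H_\tau^0\|_F^2\le Cm\varepsilon^2=C .
$$

The eigenvalues $x_i$ of $\Sigma_0^{-1/2}\Sigma_a\Sigma_0^{-1/2}$ are bounded below, so the Kullback–Leibler divergence satisfies

$$
\mathrm{KL}=\sum_i(x_i-1-\log x_i)\le C\sum_i(x_i-1)^2\le C.
$$

The Bretagnolle–Huber inequality states that two densities satisfy $\int\min(p_0,p_a)\ge\frac12e^{-\mathrm{KL}}$ [14, Lemma 2.6]. Thus, for every estimator,

$$
\mathbb E_0|\hat\lambda-\lambda_0|+\mathbb E_a|\hat\lambda-\lambda_a|\ge\tfrac12e^{-\mathrm{KL}}|\lambda_a-\lambda_0|\ge c\,Z_{n-1}(\varepsilon).
$$

Lemma 4 gives the second inequality.

It remains to impose the rank condition. Let $(A,N)$ define either system. Since $\|K\|<1$, the pair $(A_1,N_1)=(\sigma^2K+\delta I,\ \rho^2K-\delta I)$ satisfies (3) for small $\delta$, and we may choose $\delta$ so that $A_1$ is invertible.

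The pairs $(1-s)(A,N)+s(A_1,N_1)$, $0\le s\le1$, satisfy (3) and have the same $K,G,Q$. Their matrix $D$ is invertible for all but finitely many $s$. They satisfy Assumption 2 by the bound (A1) in the Appendix. As $s\to0$, the law of $m$ snapshots converges in total variation, so the lower bound persists. ∎

### E. An estimator attaining the exponent

If $z$ is a left eigenvector of $K$ with eigenvalue $\mu$, then $z(H_{\tau+1}-\mu H_\tau)=0$ for all $\tau\ge1$. The next lemma is a stable converse. Set

$$
L=\min\Big\{\lceil C_1n\rceil,\ \Big\lceil\frac{\log m}{2\log(1/\rho)}\Big\rceil\Big\},
$$

where $C_1=C_1(\rho)$ is chosen in its proof.

**Lemma 5.** *Let $\ell>\rho$, $m\ge2$, and $\varepsilon=m^{-1/2}$, and suppose Assumptions 1 and 2 hold. For a unit row vector $z$ and $\ell\le|\mu|\le1$, put*

$$
\delta=\sum_{\tau=1}^L|z(H_{\tau+1}-\mu H_\tau)|.
$$

*Then*

$$
|zD|\;s_{\min}(\mu-K)\le C\,(n+\delta/\varepsilon)\,Z_n(\varepsilon).
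$$

**Algorithm 1.**

1. Compute $\hat H_1,\dots,\hat H_{L+1}$, and put $c_0=(\ell-\rho)/(2V)$.
2. Minimize $\sum_{\tau=1}^L|z(\hat H_{\tau+1}-\mu\hat H_\tau)|$ over $\ell\le|\mu|\le1$ and unit row vectors $z$ with $|z\hat H_1|\ge c_0$.
3. Return a minimizing $\mu$ as $\hat\lambda$. If no $z$ is feasible, or if $L+1>m/2$, return $\ell$.

**Theorem 3.** *Let $\ell>\rho$, $n\ge1$, $m\ge2$, and $\theta=\theta(2n/\log m)$. For every system in $\mathcal C_n$, Algorithm 1 satisfies*

$$
\mathbb E|\hat\lambda-\lambda|\le Cn^2Z_n(m^{-1/2})\le Cn^2\,m^{-(1-\theta)/2}.
$$

*Proof.* Put $\varepsilon=m^{-1/2}$. If $L+1>m/2$, then $m\le C$, and the claim follows from $|\hat\lambda-\lambda|\le2$. Otherwise let $\Delta=\sum_{\tau=1}^{L+1}\|\hat H_\tau-H_\tau\|$. Assumption 2 and $L\le Cn$ give $\mathbb E\Delta\le Cn^2\varepsilon$.

Let $z_0$ be a unit left eigenvector for $\lambda$. Since $z_0DF=z_0(\lambda-N)$, Lemma 1 gives

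$$
\sqrt V\,|z_0D|\ge|z_0DFG^{1/2}|\ge(\ell-\rho)|z_0G^{1/2}|\ge(\ell-\rho)/\sqrt V .
$$

Thus $|z_0D|\ge2c_0$.

Suppose $\Delta\le c_0/2$. Then $(\lambda,z_0)$ is feasible, with objective at most $2\Delta$. A minimizer $(\hat\lambda,z)$ therefore has $|zD|\ge c_0/2$ and population residual $\delta\le4\Delta$. Assumption 3 and Lemma 5 yield

$$
|\hat\lambda-\lambda|\le V s_{\min}(\hat\lambda-K)\le C(n+\Delta/\varepsilon)Z_n(\varepsilon).
$$

The resulting bound on $|\hat\lambda-\lambda|$ also holds when $\Delta>c_0/2$, because $|\hat\lambda-\lambda|\le2$ and $Z_n(\varepsilon)\ge\varepsilon$. Take expectations and apply Lemma 4. ∎

**Corollary 1.** *If $\ell>\rho$ and $n=m^{o(1)}$ as $m\to\infty$, then*

$$
\mathcal R(n,m)=m^{-\frac12\left(1-\theta(2n/\log m)\right)+o(1)} .
$$

The next statement shows that the loss is due to $R$.

**Proposition 1.** *On the subclass of $\mathcal C_n$ with $R=0$, and for any $\rho,\ell\in(0,1)$, Algorithm 1 with $L=1$ and $c_0=\ell/(2V)$ has expected error at most $Cn/\sqrt m$.*

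*Proof.* Here $D=KG$, so $|z_0D|\ge\ell/V$. For any row vector $z$,

$$
z(H_2-\mu H_1)=zK(K-\mu)G,\qquad |zK|\ge|zD|/V.
$$

Hence $|zD|\,s_{\min}(\mu-K)\le V^2|z(H_2-\mu H_1)|$. Using this in place of Lemma 5 in the preceding proof gives $|\hat\lambda-\lambda|\le C\Delta$, and now $\mathbb E\Delta\le Cn/\sqrt m$. ∎

*Remark 2.* Algorithm 1 uses windows of $L+2$ snapshots. By Theorem 1(c), any number of independent windows of length $W\le n+1$ leaves a worst-case error of at least $c(\rho/\ell)^W$. When $2n/\log m\ge\kappa_*$, reducing this to $m^{-(1-\theta_*)/2+o(1)}$ requires $W\ge(1-o(1))\log m/(2\log(1/\rho))$. In this sense the window length is asymptotically optimal in that regime.

## IV. Examples

### A. A regulated system

Consider the plant $g_{t+1}=K_{\rm p}g_t+u_t+v_t$ with control input $u_t$, where the disturbance $v_t$ is independent of the observation noise. Suppose that, in the stationary regime, the controller cancels the best linear prediction based on the current measurement:

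$$
u_t=-K_{\rm p}G(G+Q)^{-1}h_t.
$$

The closed loop has $K=K_{\rm p}Q(G+Q)^{-1}$ and $D=\mathbb E[g_{t+1}h_t^*]=0$. A natural controller thus violates the rank condition although the two physical noise sources are independent.

### B. Three observables and four snapshots

Let $\rho<\ell$ and $0<\gamma\le1-\ell$. The construction in Lemma 3 with $a(\zeta)=(\rho/\zeta)^2$ gives two Gaussian systems satisfying Assumption 1, with

$$
K_j=\begin{bmatrix}\ell&0&j\rho\gamma\\ \rho\gamma&0&0\\0&\rho&0\end{bmatrix}\quad(j=0,1),\qquad D=\operatorname{diag}(\sigma^2\ell,0,0).
$$

The first columns of $K_j$ and $K_j^2$ do not depend on $j$, so neither do $H_0,\dots,H_3$. The leading eigenvalue is $\ell$ for $j=0$. For $j=1$ it is the root of $\zeta^2(\zeta-\ell)=\rho^3\gamma^2$ exceeding $\ell$. No method whose large-sample limit depends only on the law of a quadruple is consistent for both systems.

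### C. Size of the effect

Let noise account for a quarter of the measured variance, so that $\rho=1/2$, and let $\ell=2^{-1/2}$. For fixed $n$ and large $m$, Eq. (2) gives error $\beta^nm^{-1/2}$ with $\beta\approx3.12$. Once $n\ge\log_4m$, the error is $m^{-1/4}$. Both statements hold up to polynomial factors in $n$. For $m=10^6$, the second regime begins at ten observables.

## V. Discussion

### A. Relation to system identification and analytic continuation

Theorem 1(b) combines the classical controllability decomposition with Lemma 1, which confines the uncontrollable spectrum to a disc set by the noise level. Hiding a parameter at the end of a weak chain is the idea behind the lower bound of [8]. Hardt *et al.* [15] gave a related example of nearly cancelling poles and zeros. In Lemma 3, every coordinate is excited, since $P=\sigma^2(I-KK^*)\succeq cI$, and the noise correlation conceals the chain. Replacing the chain by an arbitrary bounded rational function is what produces the sharp exponent.

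The value $\theta_*$ is the exponent of Hadamard's three-circles theorem, familiar in numerical analytic continuation [16]. Building rational functions from equilibrium measures is standard in Zolotarev problems [17]. The additional step in Lemma 4 is to show that an arc is optimal when the degree is too small to use the whole circle.

Algorithm 1 tests candidate values through their residuals instead of inverting $D$. This idea goes back to Anderson and Rubin [18] in instrumental-variable regression. Residuals also certify approximate eigenvalues in residual DMD [19].

### B. Scope of the results

The bounds are worst-case statements, and are compatible with the convergence of subspace DMD for each fixed system with invertible $D$. Theorems 2 and 3 differ by a polynomial in $n$, so they do not determine the exponent when $n$ is a power of $m$. Algorithm 1 uses the constants $\rho,\ell,V$, and we have not studied its computational cost. As in [6], the observables span an exactly invariant subspace and the observation noise is white.

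## VI. Conclusion

For stationary systems with noise fraction at most $\rho^2$, the rank condition of subspace DMD can be dropped precisely for eigenvalues outside the disc of radius $\rho$, provided windows of $n+2$ snapshots are used. For a well-conditioned leading eigenvalue under Assumptions 1–3, we determined the minimax error up to polynomial factors in $n$. With correlated noise, no modification of subspace DMD retains the rate $m^{-1/2}$ uniformly once the number of observables is of order $\log m$.

## Appendix: Proofs of the lemmas

### 1. Proof of Lemma 1

After a change of basis, assume $G=I$. Then $Q\preceq(\rho/\sigma)^2I$ and $N=\rho^2K-\sigma^2R$. For a row vector $y$, the Cauchy–Schwarz inequality gives $|yR|\le(\rho/\sigma)(yPy^*)^{1/2}$. Since $\rho^2+\sigma^2=1$ and $KK^*+P=I$,

$$
|yN|\le\rho\big(\rho|yK|+\sigma(yPy^*)^{1/2}\big)\le\rho\big(|yK|^2+yPy^*\big)^{1/2}=\rho|y|. \qquad∎
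$$

### 2. Proof of Lemma 2

Let $g_0$, the $w_t$, and the $v_t$ be independent circular Gaussian vectors with respective covariances

$$
\sigma^2I,\qquad\rho^2I,\qquad\sigma^2\big(I-AA^*/\sigma^2-NN^*/\rho^2\big).
$$

The last matrix is positive semidefinite by (3). Define

$$
g_{t+1}=A(g_t+w_t)+N\big(g_t-\sigma^2\rho^{-2}w_t\big)+v_t .
$$

If $g_t$ has covariance $\sigma^2I$, the two vectors in parentheses are uncorrelated, with covariances $I$ and $(\sigma/\rho)^2I$. Hence $g_{t+1}$ also has covariance $\sigma^2I$, and $D=\mathbb E[g_{t+1}h_t^*]=A$. The coordinate functions span an invariant subspace, because $\mathbb E[g_{t+1}\mid g_t]=(A+N)g_t$. ∎

We record a consequence. The spectral density of $h$ is $f=I+T+T^*$ on $|\zeta|=1$, where $T(\zeta)=(\zeta-K)^{-1}A$. If $\|K\|\le(1+\ell)/2$, then $\|f\|\le5/(1-\ell)$. The Gaussian fourth-moment formula, Cauchy–Schwarz, and Parseval give

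$$
\operatorname{Var}(\hat H_\tau)_{ij}\le\frac1{m-\tau}\sum_{k\in\mathbb Z}|(H_k)_{ii}|\,|(H_k)_{jj}|\le\frac{25}{(1-\ell)^2(m-\tau)}. \tag{A1}
$$

Every such system therefore satisfies Assumption 2 when $V_0$ is large enough.

### 3. Proof of Lemma 3

In this proof, constants depend only on $\rho$ and $\ell$.

*Construction.* We use the discrete bounded real lemma (see [20]). It states that a rational function of degree at most $k$, bounded by one on the closed unit disc, equals $d+s\,y(I-sM)^{-1}u$ for some contraction $\left[\begin{smallmatrix}d&y\\u&M\end{smallmatrix}\right]$ of size $k+1$. Applying it to $s\mapsto a(\rho/s)$ with $k=n-1$ gives

$$
a(\zeta)=d+\rho\,yX(\zeta)u,\qquad X(\zeta)=(\zeta-\rho M)^{-1}.
$$

For a small constant $\gamma>0$, define

$$
A=\begin{bmatrix}\sigma^2\ell&0\\0&0\end{bmatrix},\qquad
N=\rho\begin{bmatrix}\rho\ell+\gamma^2d&\gamma y\\ \gamma u&M\end{bmatrix},\qquad
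K=\begin{bmatrix}\ell+\rho\gamma^2d&\rho\gamma y\\ \rho\gamma u&\rho M\end{bmatrix}.
$$

This is system $a$. System $0$ has the same $u,M$, with $d,y$ replaced by zero. That is a contractive realization of the zero function, so the computations below cover both systems.

To check (3), let $x_1$ be the first coordinate of the input to $A/\sigma$, and let $(x_2,x)$ be the input to $N/\rho$. The output is $(\ell(\sigma x_1+\rho x_2)+\gamma p,\ x')$, where $(p,x')$ is the image of $(\gamma x_2,x)$ under the contraction. Thus

$$
|p|^2+|x'|^2\le\gamma^2|x_2|^2+|x|^2 .
$$

The map $(x_1,x_2,p)\mapsto(\ell(\sigma x_1+\rho x_2)+\gamma p,\ \gamma x_2)$ has norm at most $\ell+\gamma$. For $\gamma\le1-\ell$, it follows that

$$
|\ell(\sigma x_1+\rho x_2)+\gamma p|^2+\gamma^2|x_2|^2\le|x_1|^2+|x_2|^2+|p|^2 .
$$

Adding these two inequalities proves (3). Also $\|K\|\le\ell+2\gamma\le(1+\ell)/2$ for small $\gamma$, so Assumption 2 follows from (A1).

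*The leading eigenvalue.* Put $\ell'=(\ell+\rho)/2$. On $|\zeta|\ge\ell'$ we have $\|X(\zeta)\|\le C/|\zeta|$, and the resolvent identity shows that $a$ is $C$-Lipschitz there. Block inversion gives

$$
(\zeta-K)^{-1}=\begin{bmatrix}0&0\\0&X\end{bmatrix}+\frac1{\chi_a}\begin{bmatrix}1\\ \rho\gamma Xu\end{bmatrix}\begin{bmatrix}1&\rho\gamma yX\end{bmatrix},\qquad \chi_a(\zeta)=\zeta-\ell-\rho\gamma^2a(\zeta). \tag{A2}
$$

For small $\gamma$, the map $\zeta\mapsto\ell+\rho\gamma^2a(\zeta)$ sends $\{|\zeta|\ge\ell'\}$ into itself and is $\frac14$-Lipschitz. It has a unique fixed point $\lambda_a$, which is an eigenvalue of $K$, and $|\chi_a(\zeta)|\ge\frac34|\zeta-\lambda_a|$.

Moreover,

$$
|\lambda_a-\ell-\rho\gamma^2a(\ell)|\le\tfrac14|\lambda_a-\ell|,
$$

which implies $\operatorname{Re}\lambda_a\ge\ell+\frac23\rho\gamma^2a(\ell)$. This is property 2. For $|\zeta|\ge\ell$ we have $|\zeta-\lambda_a|\le C|\zeta|$, so (A2) gives $\|(\zeta-K)^{-1}\|\le C/|\zeta-\lambda_a|$. This is Assumption 3.

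*The measurements.* By (A2),

$$
T(\zeta)=\sum_{\tau\ge1}H_\tau\zeta^{-\tau}=\frac{\sigma^2\ell}{\chi_a(\zeta)}\begin{bmatrix}1\\ \rho\gamma X(\zeta)u\end{bmatrix}\begin{bmatrix}1&0\end{bmatrix}.
$$

On the unit circle, $f$ is therefore within $C\gamma$ in norm of

$$
\operatorname{diag}\Big(\rho^2+\sigma^2\frac{1-\ell^2}{|\zeta-\ell|^2},\,1,\dots,1\Big)\succeq\rho^2I .
$$

This gives property 1 for small $\gamma$. Finally, $\chi_a^{-1}-\chi_0^{-1}=\rho\gamma^2a/(\chi_a\chi_0)$, and $|\chi_a|,|\chi_0|\ge c|\zeta|$ for $|\zeta|\ge1$. This proves (4). ∎

### 4. Proof of Lemma 4

Write $S=\log(1/\varepsilon)$ and $\kappa=n/S$, and let $E$ be the arc defining $\theta(\kappa)$.

*Lower bound.* The measure $S\nu_E$ has no atoms and has mass at most $n$. Let $k=\lceil S|\nu_E|\rceil-1\le n-1$. For $j=1,\dots,k$, choose $\vartheta_j$ where its angular distribution function on $(-\pi,\pi]$ equals $j$. The distribution functions of $S\nu_E$ and $\sum_j\delta_{\vartheta_j}$ then differ by at most one. Put $r=\rho(1-1/(2n))$ and $p_j=re^{i\vartheta_j}$.

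For $|\zeta|=\rho$ or $\zeta=\ell$, the function $\vartheta\mapsto\Gamma(\zeta,re^{i\vartheta})$ is positive, unimodal on the circle, and at most $\log(4n/\rho)$. By integration by parts, its sum over the $\vartheta_j$ differs from its integral against $S\nu_E$ by at most $3\log(4n/\rho)$.

For $|\zeta|=\rho$, we have $|\zeta-re^{i\vartheta}|^2\ge(r/\rho)|\zeta-\rho e^{i\vartheta}|^2$, and hence

$$
\Gamma(\zeta,re^{i\vartheta})\le\Gamma(\zeta,\rho e^{i\vartheta})+C/n.
$$

At $\zeta=\ell$, the two Green functions differ by at most $C/n$ in absolute value. Thus, for a constant $C_2$,

$$
\sum_j\Gamma(\zeta,p_j)\le S+C_2\log(2n)\quad(|\zeta|=\rho),\qquad \sum_j\Gamma(\ell,p_j)\ge S\theta-C_2\log(2n).
$$

By the maximum principle on $|\zeta|\ge\rho$, the function

$$
a(\zeta)=(2n)^{-C_2}\,\varepsilon\prod_{j=1}^k\frac{1-\bar p_j\zeta}{\zeta-p_j}
$$

belongs to $\mathcal S_{n-1}$. It is bounded by $\varepsilon$ on the unit circle, and $|a(\ell)|\ge(2n)^{-2C_2}\varepsilon^{1-\theta}$.

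*Upper bound: reduction to potentials.* For $\kappa\ge\kappa_*$, the bound is Hadamard's three-circles theorem. Assume $\kappa<\kappa_*$.

Let $a\not\equiv0$ be admissible for $Z_n(\varepsilon)$. Its poles $p_1,\dots,p_k$, counted with multiplicity, lie in $|\zeta|<\rho$, and $k\le n$. Multiplying $a$ by the corresponding Blaschke product and applying the maximum principle gives $S+\log|a|\le\sum_j\Gamma(\cdot,p_j)$ in $\mathbb D$. On $\rho\le|\zeta|\le1$, therefore,

$$
1+S^{-1}\log|a|\le v:=\min\Big\{1,\ S^{-1}\sum_j\Gamma(\cdot,p_j)\Big\}.
$$

The function $v$ is continuous and superharmonic in $\mathbb D$. Let $U$ equal $v$ on $|\zeta|=\rho$, vanish on $|\zeta|=1$, and be harmonic elsewhere in $\mathbb D$. Then $U\le v$, with equality on $|\zeta|=\rho$, so $U$ is superharmonic. Hence $U=U^\nu\le1$ for a positive measure $\nu$ on that circle.

For $|p|\le\rho$, the mean of $\Gamma(\cdot,p)$ over the circle is $\log(1/\rho)$. Comparing means gives $|\nu|\le k/S\le\kappa$. Since $\log|a|$ is subharmonic in the annulus, $1+S^{-1}\log|a(\ell)|\le U^\nu(\ell)$. It remains to prove, for measures on $|\zeta|=\rho$, that

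$$
U^\nu\le1\ \text{ and }\ |\nu|\le\kappa\quad\Longrightarrow\quad U^\nu(\ell)\le U^{\nu_E}(\ell). \tag{A3}
$$

*Upper bound: optimality of the arc.* Write $E=\{\rho e^{i\vartheta}:|\vartheta|\le\alpha\}$ with $0<\alpha<\pi$, and put $q=\rho e^{i\alpha}$. Let $\Gamma_\Omega$ be the Green function of $\Omega=\mathbb D\setminus E$ with pole at $\ell$, extended by zero on $E$.

The coordinate $\zeta=q\exp(-is^2)$, $\operatorname{Im}s>0$, opens the slit near $q$. Both $1-U^{\nu_E}$ and $\Gamma_\Omega$ are positive and harmonic in a small half-disc in $s$, and vanish on its diameter. By reflection and Hopf's lemma, each has an expansion $\sum_{j\ge1}c_j\operatorname{Im}s^j$ with real coefficients and $c_1>0$. Choose $\eta>0$ so that the first coefficient cancels in

$$
\Phi=\eta\,(1-U^{\nu_E})-\Gamma_\Omega .
$$

Since $\operatorname{Im}s^2=\log|\zeta/\rho|$, near $q$ the function $\Phi$ is a multiple of $\log|\zeta/\rho|$ plus a remainder whose gradient in $\zeta$ is $O(|s|)$. Thus $\nabla\Phi$ is bounded near $q$. Also, the jump of the radial derivative across $E$,

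$$
J(\vartheta)=\partial_r\Phi(\rho^+e^{i\vartheta})-\partial_r\Phi(\rho^-e^{i\vartheta}),
$$

tends to zero as $\vartheta\uparrow\alpha$.

Consider the angular derivative $\Psi=\partial_\vartheta\Phi$, which is harmonic in $\Omega\cap\{\operatorname{Im}\zeta>0\}$. Its boundary behaviour is as follows.

- It vanishes on the unit circle and on both sides of $E$ away from $q$, because $\Phi$ is constant there and extends by reflection.
- It vanishes on the real axis away from $\ell$, because $\Phi(\bar\zeta)=\Phi(\zeta)$.
- Near $\ell$ it equals $\ell\operatorname{Im}\zeta/|\zeta-\ell|^2+o(1)$.
- Near $q$ it is bounded.

So $\Psi$ is bounded below and has nonnegative lower limit at every boundary point except possibly $q$. The extended minimum principle [12] gives $\Psi\ge0$.

This has two consequences. First, $\Phi(\rho e^{i\vartheta})$ is nondecreasing on $[\alpha,\pi]$ and starts at zero, so $\Phi\ge0$ on the whole circle $|\zeta|=\rho$. Second, $\Psi$ is nonnegative on both sides of $E$ and zero on it, so $J'\ge0$ on $(0,\alpha)$. Since $J(\alpha^-)=0$ and $J$ is even, $J\le0$.

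Hence $d\xi=-J\,|d\zeta|/(2\pi)$ is a positive measure on $E$. The Laplacian of $\Phi$ is $2\pi(\delta_\ell-\xi)$, with no mass at the tips because the gradient is bounded there. Since $\Phi=\eta$ on the unit circle,

$$
\Phi=\eta-\Gamma(\cdot,\ell)+U^\xi .
$$

It follows that $\Gamma(\cdot,\ell)\le\eta+U^\xi$ on $|\zeta|=\rho$, with equality on $E$. For $\nu$ as in (A3), symmetry of $\Gamma$ gives

$$
U^\nu(\ell)\le\eta|\nu|+\int U^\nu\,d\xi\le\eta\kappa+|\xi| .
$$

Both inequalities are equalities for $\nu=\nu_E$. This proves (A3). ∎

### 5. Proof of Lemma 5

Lemma 1 and Assumption 2 give $\|N^j\|\le V\rho^j$. The norms of $K$, $D$, $F$, and $F^{-1}$ are at most $C$.

*An approximate eigenvector.* Put

$$
y=z(K-\mu),\qquad b(\zeta)=y(\zeta-N)^{-1}D,\qquad z'=zDF(\mu-N)^{-1}.
$$

From $K=N+DF$ we get $z'=z+y(\mu-N)^{-1}$, and then $z'(K-\mu)=b(\mu)F$. Also $|z'|\ge c|zD|$.

Choose a unit column $u$ with $b(\mu)u=|b(\mu)|$, and set $a(\zeta)=b(\zeta)u$. Then

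$$
|zD|\,s_{\min}(\mu-K)\le C|a(\mu)|. \tag{A4}
$$

The function $a=\sum_{\tau\ge1}a_\tau\zeta^{-\tau}$ is rational of degree at most $n$, with poles $p_j$ in $|\zeta|\le\rho$. It satisfies $|a_\tau|\le C\rho^\tau$ and $|a(\zeta)|\le C/(|\zeta|-\rho)$ for $|\zeta|>\rho$.

Write $\|a\|_r$ for its maximum modulus on $|\zeta|=r$. Removing the poles by Blaschke factors gives

$$
|a(\zeta)|\le\|a\|_r\prod_j\frac{|r^2-\bar p_j\zeta|}{r|\zeta-p_j|}\qquad(\rho<|\zeta|\le r). \tag{A5}
$$

*Smallness on the unit circle.* By (1), $yK^{\tau-1}D=z(H_{\tau+1}-\mu H_\tau)$. The telescoping identity

$$
N^j=K^j-\sum_{i=0}^{j-1}K^iDFN^{j-1-i}
$$

and the geometric decay of $\|N^j\|$ therefore give $\sum_{\tau\le L}|a_\tau|\le C\delta$.

If $L$ is the second term in its definition, then $\rho^L\le\varepsilon$, and the remaining coefficients have absolute sum at most $C\varepsilon$.

Otherwise $L\ge C_1n$. Equation (A5) with $r=1$ and Cauchy's estimate on $|\zeta|=\sqrt\rho$ give

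$$
|a_\tau|\le\|a\|_1\Big(\frac{2}{\sqrt\rho-\rho}\Big)^n\rho^{\tau/2}.
$$

Choose $C_1(\rho)$ so that the sum of the right side over $\tau>C_1n$ is at most $\|a\|_1/2$ for every $n\ge1$. In both cases,

$$
\|a\|_1\le C(\delta+\varepsilon).
$$

*Continuation to $\mu$.* For a large enough $C$, the function

$$
\tilde a(\zeta)=\frac{a\big((1+1/n)\zeta\big)}{C(n+\delta/\varepsilon)}
$$

lies in $\mathcal S_n$ and is bounded by $\varepsilon$ on the unit circle. The same holds for its rotations. With $r=(1+1/n)\ell$, this gives

$$
\|a\|_r\le C(n+\delta/\varepsilon)Z_n(\varepsilon).
$$

On $|\zeta|=\ell$, the square of each factor in (A5) equals

$$
1+\frac{(r^2-|p_j|^2)(r^2-\ell^2)}{r^2|\zeta-p_j|^2}\le1+\frac Cn .
$$

There are at most $n$ factors, so $\|a\|_\ell\le C\|a\|_r$. The maximum principle on $|\zeta|\ge\ell$ gives $|a(\mu)|\le\|a\|_\ell$, and (A4) completes the proof. ∎

## References

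[1] I. Mezić, Nonlinear Dyn. **41**, 309 (2005).

[2] C. W. Rowley, I. Mezić, S. Bagheri, P. Schlatter, and D. S. Henningson, J. Fluid Mech. **641**, 115 (2009).

[3] P. J. Schmid, J. Fluid Mech. **656**, 5 (2010).

[4] S. T. M. Dawson, M. S. Hemati, M. O. Williams, and C. W. Rowley, Exp. Fluids **57**, 42 (2016).

[5] M. S. Hemati, C. W. Rowley, E. A. Deem, and L. N. Cattafesta, Theor. Comput. Fluid Dyn. **31**, 349 (2017).

[6] N. Takeishi, Y. Kawahara, and T. Yairi, *Subspace dynamic mode decomposition for stochastic Koopman analysis*, Phys. Rev. E **96**, 033310 (2017); arXiv:1705.04908.

[7] A. Tsiamis and G. J. Pappas, *Finite sample analysis of stochastic system identification*, Proc. IEEE Conference on Decision and Control (2019).

[8] A. Tsiamis and G. J. Pappas, *Linear systems can be hard to learn*, arXiv:2104.01120.

[9] A. Bakshi, A. Liu, A. Moitra, and M. Yau, *A new approach to learning linear dynamical systems*, arXiv:2301.09519.

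[10] S. Sun, J. Li, and Y. Mo, *Finite sample analysis of MIMO systems identification*, arXiv:2310.11790.

[11] J. Li, Y. Lu, Y. Mo, and J. Chen, *Identification with orthogonal basis functions: convergence speed, asymptotic bias, and rate-optimal pole selection*, arXiv:2512.21096.

[12] T. Ransford, *Potential Theory in the Complex Plane* (Cambridge University Press, 1995).

[13] E. B. Saff and V. Totik, *Logarithmic Potentials with External Fields* (Springer, 1997).

[14] A. B. Tsybakov, *Introduction to Nonparametric Estimation* (Springer, 2009).

[15] M. Hardt, T. Ma, and B. Recht, *Gradient descent learns linear dynamical systems*, arXiv:1609.05191.

[16] L. N. Trefethen, *Quantifying the ill-conditioning of analytic continuation*, arXiv:1908.11097.

[17] A. A. Gonchar, Math. USSR-Sb. **7**, 623 (1969).

[18] T. W. Anderson and H. Rubin, Ann. Math. Statist. **20**, 46 (1949).

[19] M. J. Colbrook and A. Townsend, Commun. Pure Appl. Math. **77**, 221 (2024).

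[20] D. Z. Arov, M. A. Kaashoek, and D. R. Pik, J. Operator Theory **55**, 393 (2006).
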